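# Convergence of GANs without Thresholding under Besov IPM Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative adversarial network (GAN) is known to outperform every linear estimator of a Besov density when it is trained on a wavelet-thresholding estimate. That estimate, however, already outperforms every linear estimator. We ask how much of the advantage is produced by the GAN itself. We determine the best convergence exponent of an idealized GAN trained on an arbitrary linear estimate, such as the empirical distribution or a kernel-smoothed version of it. In the range where linear estimators are suboptimal, this exponent is strictly better than the linear one, and it is minimax only in an explicit subregion. Unlike both classical exponents, it depends on the third indices of the two Besov spaces. We also show that the correct Besov ball can be a poor generator class: a strictly larger ball gives a polynomially faster rate, with exponent arbitrarily close to minimax.

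## 1 Introduction

We study the estimation of a distribution $P$ from IID samples $X_1,\dots,X_n$ under the integral probability metric (IPM)
$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}\Big|\int f\,d(P-Q)\Big|.$$
A standard statistical model of a perfectly optimized GAN [7, 10, 13], with discriminator class $\mathcal F$ and generator class $\mathcal G$, is
$$\widehat P\in\operatorname*{argmin}_{Q\in\mathcal G}\ d_{\mathcal F}(Q,\widetilde P_n),\tag{1}$$
where $\widetilde P_n$ is a regularized empirical distribution.

Uppal, Singh and Póczos [13] showed that, for Besov classes, (1) can converge polynomially faster than any linear estimator. They take $\widetilde P_n$ to be the minimax optimal wavelet-thresholding estimator, and prove that the minimization preserves its rate. We ask for the best rate of (1) when $\widetilde P_n$ is itself *linear*. There are two reasons to do so.

1. The inputs on which GANs are usually trained, namely the empirical distribution and its convolution with instance noise, are linear. The usual bound $d_{\mathcal F}(\widehat P,P)\le 2d_{\mathcal F}(\widetilde P_n,P)$ can never show that such a GAN beats linear estimators.
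2. With a linear input, all nonlinearity comes from the adversarial fit. The answer therefore measures how much spatial adaptivity the GAN supplies, and how this depends on $\mathcal F$ and $\mathcal G$.

## 2 Set up and Notation

The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, of the resolution level and of $P$. We write $p'$ for the Hölder conjugate of $p$.

### 2.1 Wavelets and Besov Spaces

We work on the torus $[0,1)^D$. Fix a sufficiently regular periodized Daubechies basis $\{1\}\cup\{\psi_\lambda:\lambda\in\Lambda_j,\ j\ge0\}$. It is orthonormal and satisfies
$$N_j:=|\Lambda_j|=(2^D-1)2^{jD},\qquad \sup_x\sum_{\lambda\in\Lambda_j}|\psi_\lambda(x)|\lesssim 2^{jD/2}.\tag{2}$$
The coefficients of a signed measure $\mu$ are $\theta_\lambda(\mu)=2^{jD/2}\int\psi_\lambda\,d\mu$, and $\theta_j=(\theta_\lambda)_{\lambda\in\Lambda_j}$. The function with integral one and coefficients $\theta$ is
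$$g_\theta=1+\sum_j\sum_{\lambda\in\Lambda_j}2^{-jD/2}\theta_\lambda\psi_\lambda.$$

Norms within a level are *normalized*: $\|\theta_j\|_p=(N_j^{-1}\sum_\lambda|\theta_\lambda|^p)^{1/p}$. Thus
$$\|\theta_j\|_{p_1}\le\|\theta_j\|_{p_2}\le N_j^{1/p_1-1/p_2}\|\theta_j\|_{p_1}\qquad(p_1\le p_2).\tag{3}$$
Besov balls of coefficients and of densities are
$$\Theta^\sigma_{p,q}(L)=\big\{\theta:\ \|(2^{j\sigma}\|\theta_j\|_p)_j\|_{\ell^q}\le L\big\},\qquad 
\mathcal B^\sigma_{p,q}(L)=\{g_\theta\ge0:\ \theta\in\Theta^\sigma_{p,q}(L)\}.$$
Up to a rescaling of the radius, these are the periodic versions of the wavelet Besov balls of [13].

Let $\mathcal F$ consist of the mean-zero functions in a ball of $B^{\sigma_d}_{p_d,q_d}$. By duality, $d_{\mathcal F}$ is a constant multiple of
$$d(\mu,\nu)=\Big\|\big(2^{-j\sigma_d}\|\theta_j(\mu)-\theta_j(\nu)\|_{p_d'}\big)_j\Big\|_{\ell^{q_d'}}.$$
We identify a measure with its density and with its coefficients.

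### 2.2 Formal Problem Statement

Throughout, we assume
$$1\le p_g<p_d'<\infty,\qquad 0\le\sigma_d<D/2,\qquad \sigma_g>D/p_g,\qquad 1<q_d\le\infty,\qquad 1\le q_g\le\infty.\tag{4}$$
Given $\sigma_g>D/p_g$, the first two conditions describe exactly the range in which the linear and minimax exponents of [13] differ.

Fix $L>0$ and $c_0\in(0,1/2]$. Let $\mathcal G_*=\mathcal B^{\sigma_g}_{p_g,q_g}(L)$, and let the true density range over $\mathcal P=\{g\in\mathcal G_*:g\ge c_0\}$. For small $L$, $\mathcal P=\mathcal G_*$.

As in [13], an estimator is *linear* if $\widetilde P_n=\sum_{i=1}^nT_i(X_i,\cdot)$ for finite signed measures $T_i(x,\cdot)$ that depend measurably on $x$. The $T_i$ may depend on $n$ and on all parameters, and need satisfy no moment or symmetry condition. We require only that $d(\widetilde P_n,1)<\infty$ almost surely, since otherwise (1) is vacuous. We study
$$M_{\rm GAN}(\mathcal G)=\inf_{\widetilde P_n\ \text{linear}}\ \sup_{P\in\mathcal P}\ \mathbb E\,d(\widehat P,P),\qquad \widehat P\text{ given by (1)}.$$
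All our bounds hold for every measurable choice of minimizer.

## 3 Related Work

**Linear and nonlinear estimation.** Donoho et al. [4] found the gap between linear and minimax rates for Besov densities under $L^p$ losses, and [13] extended it to Besov IPMs. Both rates belong to a single family. Put
$$a=\frac D2-\sigma_d,\qquad b=\sigma_g+\sigma_d,\qquad \bar m=a+b,\qquad \delta=D\Big(\frac1{p_g}-\frac1{p_d'}\Big)\in(0,b),$$
and define the strictly decreasing function
$$\alpha(m)=\frac{b-\delta}{2\sigma_g+D}\cdot\frac{m}{m-\delta},\qquad b\le m\le\bar m.$$
The linear exponent of [13] is $\alpha(\bar m)$. The minimax exponent is $\alpha(m_{\rm opt})$, where
$$m_{\rm opt}=\max\{b,\ \bar m(1-p_g/p_d')\}.$$
The two entries correspond to the "dense" and "sparse" regimes. We use these exponents as benchmarks, and our proofs do not rely on them.

**Rates for GANs.** Liang [7] and Singh et al. [10] analyze (1) with linear inputs over Sobolev classes. Stéphanovitch, Aamari and Levrard [11] obtain near-minimax rates under Hölder smoothness by restricting the discriminator. These are settings of homogeneous smoothness. The GAN results for inhomogeneous classes [13, 14] inherit their rates from a thresholded input.

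**Projection estimators.** Plan, Vershynin and Yudovina [8] give conditions under which a linear estimate followed by a projection is optimal. Chatterjee [3] showed that constrained least squares need not be minimax. Prasadan and Neykov [9] showed this for $\ell_p$ balls with $1<p<2$.

The closest work to ours is that of Aolaritei, Jordan, Pathak and Ulichney [2]. They characterize when the Euclidean projection of a Gaussian observation onto one $\ell_p$ ball is suboptimal. We borrow their idea that noise forces a large Lagrange multiplier, which then shrinks sparse signals. The new features here are the non-Euclidean geometry, the interaction between resolution levels, and a lower bound that holds after every linear preprocessing of the data.

Al-Ghattas [1] shows that enlarging a convex constraint set can reduce least squares risk. Theorem 4 exhibits such a reversal in a worst-case nonparametric exponent.

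## 4 Main Results

We make three contributions.

1. We prove a lower bound for the GAN (1) that holds for all linear inputs (Theorem 1).
2. We match it using a truncated wavelet series (Theorem 2). This decides when thresholding can be omitted (Corollary 3).
3. We show that a larger generator class recovers almost all of the remaining loss (Theorem 4).

### 4.1 Rates of GANs with Linear Inputs

Define
$$m_{\rm GAN}=\begin{cases}\max\Big\{b,\ \dfrac{\bar m}{p_d}\Big\},&q_g=\infty,\\[3mm] \max\Big\{b,\ \dfrac{\bar m}{p_d},\ \dfrac{\bar m}{q_d},\ \bar m-a\dfrac{q_d'}{p_d'}\Big\},&q_g<\infty.\end{cases}\tag{5}$$

**Theorem 1 (Lower Bound).** *Under (4),* $\ M_{\rm GAN}(\mathcal G_*)\gtrsim n^{-\alpha(m_{\rm GAN})}$.

For the upper bound, given $m\in[b,\bar m]$, set
$$j_0=\Big\lfloor\frac{\log_2n}{2\sigma_g+D}\Big\rfloor,\qquad J=\Big\lfloor\frac{m\,j_0}{m-\delta}\Big\rfloor,\tag{6}$$
and let $\widetilde P_n$ have density
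$$1+\sum_{j\le J}\sum_{\lambda\in\Lambda_j}\Big(\frac1n\sum_{i=1}^n\psi_\lambda(X_i)\Big)\psi_\lambda.\tag{7}$$

**Theorem 2 (Upper Bound).** *Under (4), the GAN with generator class $\mathcal G_*$ and input (7), with $m=m_{\rm GAN}$, satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\,d(\widehat P,P)\lesssim n^{-\alpha(m_{\rm GAN})}(\log n)^{C}$$
*for a constant $C$. One can take $C=0$ if $p_g>1$ and $\bar m/b\notin\{p_d,q_d\}$.*

**Corollary 3.** *Under (4), the GAN exponent is always strictly larger than the linear exponent. If $p_g>1$, it equals the minimax exponent if and only if*
$$\frac{\bar m}{b}\le p_d\quad(\text{when }q_g=\infty),\qquad\qquad \frac{\bar m}{b}\le q_d\le p_d\quad(\text{when }q_g<\infty).$$
*In particular, for $p_g>1$ it is never minimax in the sparse regime.*

*Proof.* Every entry of (5) is smaller than $\bar m$. If $p_g>1$, then $\bar m/p_d>\bar m(1-p_g/p_d')$. Hence $m_{\rm GAN}=m_{\rm opt}$ exactly when $m_{\rm GAN}=b$, which is the stated condition. ∎

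### 4.2 Rates with a Larger Generator Class

For $1<p_0\le p_g$, let
$$\mathcal G_{p_0}=\mathcal B^{\sigma_g}_{p_0,\infty}(2L)\supset\mathcal G_*,\qquad m(p_0)=\max\Big\{b,\ \bar m\Big(1-\frac{p_g}{p_d'}\Big)\frac{p_d'-1}{p_d'-p_0}\Big\}.$$

**Theorem 4 (Larger Generators).** *Under (4), the GAN with generator class $\mathcal G_{p_0}$ and input (7), with $m=m(p_0)$, satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\,d(\widehat P,P)\lesssim n^{-\alpha(m(p_0))},$$
*with an extra factor $\log n$ if the two entries defining $m(p_0)$ coincide. If $\sigma_g>D/p_0$, then also $M_{\rm GAN}(\mathcal G_{p_0})\gtrsim n^{-\alpha(m(p_0))}$.*

As $p_0\downarrow1$, $m(p_0)\to m_{\rm opt}$. So whenever $p_g>1$ and $\mathcal G_*$ misses the minimax exponent, some larger generator class is polynomially better. In the interior of the dense regime, a fixed $p_0$ close to $1$ attains the minimax rate with no logarithmic factor.

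## 5 Discussion of Results

Take $D=4$, $p_d=1.2$ and $p_g=2$, as in the phase diagrams of [13], with $\sigma_g=3$ and $\sigma_d=0$. The exponents are as follows.

| Estimator | Exponent |
|---|---|
| Best linear estimator | $5/22\approx0.227$ |
| GAN with $\mathcal G_*$, when $q_g<\infty$ and $q_d=\infty$ | $7/30\approx0.233$ |
| GAN with $\mathcal G_*$, when $q_g<\infty$ and $q_d=1.1$ | $25/106\approx0.236$ |
| GAN with $\mathcal G_*$, when $q_g=\infty$ or $q_d=1.2$ | $25/102\approx0.245$ |
| GAN with $\mathcal G_{3/2}$ | $25/96\approx0.260$ |
| Minimax | $5/18\approx0.278$ |

**Role of the powers $p_d$ and $p_g$.** Within a level, the GAN maps an input coefficient $z>0$ to the solution of $\widehat\theta+\tau\widehat\theta^{\kappa}=z$, where $\kappa=(p_g-1)/(p_d'-1)$. For $p_d=2$ this is the bridge rule [6], and at $\kappa=0$ it becomes soft thresholding. Since $\kappa<1$, large coefficients are shrunk relatively less than small ones, and this gives the gain over linear estimators.

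If $\kappa>0$, however, a multiplier $\tau$ large enough to suppress the noise also suppresses spikes far above the noise level. This produces the term $\bar m/p_d$. Replacing $p_g$ by $p_0$ lowers $\kappa$, which explains Theorem 4.

**Role of $q_d$ and $q_g$.** These indices appear in neither classical exponent. They matter here because, for $q_g<\infty$, all levels share one norm constraint, so fitting noise at one level leaves less room for signal at another.

- If $q_d<p_d$, noise at level $J$ can displace signal at a coarser level. This gives the term $\bar m/q_d$. As $q_d\downarrow1$, the gain over linear estimators vanishes.
- If $q_d>p_d$, noise near level $j_0$ displaces spikes at level $J$. This gives the last term of (5).

**When thresholding is needed.** The GAN theorem of [13] assumes $\sigma_d>D/p_d$, which implies $\bar m/p_d<b$. In that part of the range (4), thresholding can be omitted if $q_d=p_d$ or $q_g=\infty$. If $q_d>p_d$ and $q_g<\infty$, no linear input can replace it for the generator class $\mathcal G_*$.

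**Conclusions.** Adversarial fitting supplies a polynomial gain of its own, and (5) measures it. Our results concern exact minimization over balls in the wavelet Besov norms, with true densities bounded below. They do not address particular network architectures or the endpoint $q_d=1$. Logarithmic factors remain undetermined in the exceptional cases of Theorems 2 and 4.

## Appendix A. Technical Definitions and Lemmas

Write $s=\sigma_g$, $t=\sigma_d$, $p=p_g$, $q=q_g$, $u=p_d'$ and $v=q_d'$. We treat both generator classes at once. Let $\Theta=\Theta^s_{p_0,q_0}(L_0)$, where either

- $(p_0,q_0,L_0)=(p,q,L)$ and $m=m_{\rm GAN}$, or
- $1<p_0\le p$, $(q_0,L_0)=(\infty,2L)$ and $m=m(p_0)$.

Define
$$\kappa=\frac{p_0-1}{u-1}\in[0,1),\qquad w=(u-1)p_0'\in[u,\infty],\qquad \beta=\frac{1-p/u}{1-\kappa}\in[1-p/u,1).$$
If $p_0=p$, then $\beta=(u-1)/u=1/p_d$. In both cases $m\ge\max\{b,\beta\bar m\}$, with equality if $q_0=\infty$.

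With $j_0$ and $J$ from (6), put
$$\epsilon_j=(2^{jD}/n)^{1/2},\quad S_j=2^{-jt}\epsilon_j,\quad \rho=2^{-j_0b},\quad K=2^{J-j_0},\quad B=2^{-J(b-\delta)}.$$
Then $K\to\infty$, and
$$\epsilon_j\asymp2^{-js}2^{(j-j_0)\bar m},\quad S_j\asymp\rho\,2^{(j-j_0)a},\quad 2^{J\delta}\asymp K^m,\quad B\asymp\rho K^{m-b}\asymp n^{-\alpha(m)}.\tag{8}$$
Since $m\ge\bar m(1-p/u)$, we have $K^{\bar m}\lesssim2^{JD/p}$. Consequently, for some $c>0$,
$$\epsilon_J\lesssim2^{-J(s-D/p)}\lesssim n^{-c}.\tag{9}$$
By (2) and (3), for each fixed $i$,
$$\|g_\theta-g_\vartheta\|_\infty\le C_i\,d(\theta,\vartheta)+C\sum_{j>i}\|\theta_j-\vartheta_j\|_\infty.\tag{10}$$

Let $z=\theta(\widetilde P_n)$. The GAN minimizes the convex function
$$F(\vartheta)=\sum_j\big(2^{-jt}\|z_j-\vartheta_j\|_u\big)^v$$
over $\{\vartheta\in\Theta:g_\vartheta\ge0\}$. We call a minimizer over all of $\Theta$ a *free minimizer*. Both kinds exist, by compactness under coefficientwise convergence and Fatou's lemma.

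For a free minimizer $\widehat\theta$, write
$$r=z-\widehat\theta,\qquad Y_j=2^{-jt}\|r_j\|_u,\qquad Z_j=2^{-jt}\|r_j\|_w\ge Y_j.$$
Let $\phi(x)=\operatorname{sgn}(x)|x|^\kappa$.

**Lemma 5 (Optimality Conditions).** *Let $\widehat\theta$ be a free minimizer.*

*(a) Each $\widehat\theta_\lambda$ lies between $0$ and $z_\lambda$.*

*(b) If $\widehat\theta_j\ne0$, there is $\tau_j\ge0$ with $r_\lambda=\tau_j\phi(\widehat\theta_\lambda)$ for all $\lambda\in\Lambda_j$ such that $\widehat\theta_\lambda\neq0$, and for all $\lambda\in\Lambda_j$ if $p_0>1$. Moreover, $\|r_j\|_w=\tau_j\|\widehat\theta_j\|_{p_0}^\kappa$.*

*(c) Suppose $q_0<\infty$, $j\ne\ell$, $Y_j>0$ and $2^{\ell s}\|\widehat\theta_\ell\|_p\ge L/10$. Then*
$$Y_j^{v-1}2^{-jb}\lesssim\begin{cases}Z_\ell^{v-1}2^{-\ell b}&\text{if }v\ge u,\\ Y_\ell^{v-u}Z_\ell^{u-1}2^{-\ell b}&\text{if }v<u\text{ and }Y_\ell>0.\end{cases}$$

*Proof.* (a) Otherwise, moving $\widehat\theta_\lambda$ to the nearest point of that interval preserves feasibility and strictly decreases $F$.

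(b) The vector $\widehat\theta_j$ minimizes $\|z_j-x\|_u^u$ subject to $\|x\|_{p_0}^{p_0}\le\|\widehat\theta_j\|_{p_0}^{p_0}$, and Slater's condition holds. The Lagrange condition gives the formula for $r_\lambda$. For $p_0=1$, it also gives $|r_\lambda|\le\tau_j$ where $\widehat\theta_\lambda=0$. The norm identity follows because $\kappa w=p_0$ if $p_0>1$, while $\kappa=0$ and $w=\infty$ if $p_0=1$.

(c) Here $(p_0,q_0,L_0)=(p,q,L)$. For small $x>0$, replace $\widehat\theta_\ell$ by $(1-x)\widehat\theta_\ell$, and $\widehat\theta_j$ by $\widehat\theta_j+cx2^{-js}r_j/\|r_j\|_u$. Since $\|r_j\|_p\le\|r_j\|_u$, the $q$th power of the Besov norm increases by at most
$$-x(L/10)^q+q(2L)^{q-1}cx.$$
This is negative for a small constant $c$, so the perturbation is feasible.

The quantity $Y_j$ becomes $Y_j-cx2^{-jb}$. If $r_\ell\neq0$, Hölder's inequality bounds the derivative of the level-$\ell$ term of $F$ at $x=0$ by
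$$v2^{-\ell tv}\|r_\ell\|_u^{v-u}\|r_\ell\|_w^{u-1}\|\widehat\theta_\ell\|_p\le vL\,Y_\ell^{v-u}Z_\ell^{u-1}2^{-\ell b}.$$
If $r_\ell=0$ and $v\ge u>1$, that derivative is zero. The total derivative of $F$ must be nonnegative. Together with $Y_\ell\le Z_\ell$, this proves the claim. ∎

**Lemma 6 (Esseen [5]).** *Let $\zeta_1,\dots,\zeta_n$ be independent real random variables, with independent copies $\zeta_i^*$. For an absolute constant $C$ and all $h>0$,*
$$\sup_x\Pr\Big(\Big|\sum_i\zeta_i-x\Big|\le h\Big)\le C\Big(\sum_i\mathbb E\min\{1,(\zeta_i-\zeta_i^*)^2/h^2\}\Big)^{-1/2}.$$

## Appendix B. Proof of the Lower Bounds

We prove Theorem 1 and the lower bound of Theorem 4 together. In both, $s>D/p_0$. By (8), we must show that the risk is $\gtrsim B$.

If $m=b$, take $\theta_{j_0}\in\{\pm c2^{-j_0s}\}^{\Lambda_{j_0}}$, with all other levels zero. For small $c$ these densities lie in $\mathcal P$. Neighboring $n$-fold product laws have Kullback–Leibler divergence $\lesssim c^2n2^{-j_0(2s+D)}\lesssim c^2$. Since $d(\widehat\theta,\theta)\ge2^{-j_0t}\|\widehat\theta_{j_0}-\theta_{j_0}\|_1$, Assouad's lemma [12, Theorem 2.12] gives risk $\gtrsim\rho\asymp B$ for every estimator.

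Now let $m>b$. Suppose for a contradiction that, along a subsequence, there are linear inputs with
$$\sup_{P\in\mathcal P}\mathbb E\,d(\widehat P,P)=o(B).\tag{11}$$
All limits below are along this subsequence.

On $\Theta$ we have $\|\vartheta_j\|_\infty\lesssim2^{-j(s-D/p_0)}$. By (10) and (11), $g_{\widehat\theta}\ge c_0/2$ with probability tending to one, uniformly over $\mathcal P$. On this event, a short step from $\widehat\theta$ towards any $\vartheta\in\Theta$ is still a density. By convexity, $\widehat\theta$ is then a free minimizer, and Lemma 5 applies.

### B.1 An accurate GAN has a noisy input

**Lemma 7.** *Under (11), there are $c>0$ and $j_1=j_0+O(1)$ such that, for large $n$, all $P\in\mathcal P$ and all $j_1\le j\le J$,*
$$\Pr(Y_j\ge cS_j)\ge0.9.$$

*Proof.* Fix $j_0\le j\le J$ and $\lambda\in\Lambda_j$. By linearity, $z_\lambda=\sum_if_i(X_i)$ for real measurable functions $f_i$. Let
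$$A=L2^{-js}N_j^{1/p},\qquad g^\pm=1\pm A2^{-jD/2}\psi_\lambda.$$
Then $\|g^\pm-1\|_\infty\lesssim A\to0$ uniformly in $j$, so $g^\pm\in\mathcal P$. Also $\epsilon_j\lesssim A$ by (9).

An error of $A/2$ in coordinate $\lambda$ causes a loss of at least $2^{-jt}N_j^{-1/u}A/2\gtrsim B$. By (11) and Lemma 5(a), for large $n$ and uniformly in $j$ and $\lambda$,
$$\Pr\nolimits_{g^+}(z_\lambda\ge A/2)\ge0.9,\qquad \Pr\nolimits_{g^-}(z_\lambda\le-A/2)\ge0.9.\tag{12}$$

Fix a large constant $V$, and put $h=c_1\epsilon_j$. We claim that, if $c_1=c_1(V)$ is small and $n$ is large, then
$$\sum_i\iint\min\{1,(f_i(x)-f_i(y))^2/h^2\}\,dx\,dy\ge V.\tag{13}$$

Suppose not. By Fubini's theorem there are points $y_i$ such that $\zeta_i=f_i-f_i(y_i)$ satisfies $\sum_i\int\min\{1,\zeta_i^2/h^2\}\le V$. Let $\bar\zeta_i=\zeta_i1\{|\zeta_i|\le h\}$.

Couple $X_i^+\sim g^+$ and $X_i^-\sim g^-$ maximally, independently over $i$. On $\{X_i^+\ne X_i^-\}$, the variable $X_i^\pm$ has subdensity $(g^\pm-g^\mp)_+\lesssim A$. The sets $\{|\zeta_i|>h\}$ have Lebesgue measures summing to at most $V$. Hence, outside an event of probability $O(AV)=o(1)$,
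$$z_\lambda^+-z_\lambda^-=\Sigma:=\sum_i\big(\bar\zeta_i(X_i^+)-\bar\zeta_i(X_i^-)\big).$$
By Cauchy–Schwarz and independence,
$$|\mathbb E\Sigma|\le2A2^{-jD/2}\sqrt{nh^2V}=2c_1A\sqrt V,\qquad \operatorname{Var}\Sigma\le2\sum_i\int\bar\zeta_i^2(g^++g^-)\le4h^2V.$$
Thus $\mathbb E\Sigma^2\lesssim c_1^2VA^2$, and $\Pr(\Sigma\ge A)\le0.1$ for small $c_1$. But (12) gives $z^+_\lambda-z^-_\lambda\ge A$ with probability at least $0.8$. This proves (13).

Every density in $\mathcal P$ is at least $c_0$. So Lemma 6 and (13) give, under every $P\in\mathcal P$,
$$\Pr(|z_\lambda|\le h)\le C/(c_0\sqrt V)\le1/20$$
once $V$ is large. By Markov's inequality, with probability at least $0.9$ at least half the coordinates of $z_j$ exceed $h$ in absolute value. On that event,
$$\|r_j\|_u\ge\|z_j\|_1-\|\widehat\theta_j\|_1\ge c_1\epsilon_j/2-L_02^{-js}.$$
By (8), this is at least $c_1\epsilon_j/4$ once $j-j_0$ exceeds a constant. ∎

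### B.2 Linearity forces a small multiplier

A linear input might try to offset the GAN's shrinkage by inflating or shifting coefficients. The next lemma rules this out, using an exact identity between four coupled samples.

**Lemma 8.** *Assume (11). Let $\ell\to\infty$, let $1\le k\le N_\ell/3$ be an integer, and put $\pi=k/N_\ell$. Suppose that $2^{-\ell b}\pi^{1/u-1/p}\gtrsim B$. Then there is a sequence of distributions in $\mathcal P$ under which*
$$\Pr\big(2^{\ell s}\|\widehat\theta_\ell\|_p\ge L/10\big)\to1\qquad\text{and}\qquad Z_\ell=o_P\big(2^{-\ell b}\pi^{-(1-\kappa)/p}\big).$$

*Proof.* Choose $k$ disjoint triples in $\Lambda_\ell$, and let $A=(L/5)2^{-\ell s}\pi^{-1/p}$. Define $\theta^1,\dots,\theta^4$ to vanish off these triples, and on each triple to equal
$$\theta^1=A(3,-1,1),\qquad\theta^2=A(-1,3,1),\qquad\theta^3=\theta^4=A(1,1,1).$$
Then $\|\theta^\nu_\ell\|_p\le L2^{-\ell s}$ for each $\nu$, and $A\to0$. So all four densities lie in $\mathcal P$ for large $n$.

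Draw independent $n$-samples $X^1$ and $X^2$ from the first two densities. For each $i$, independently swap $X_i^1$ and $X_i^2$ with probability $1/2$, and call the resulting samples $X^3$ and $X^4$. Each of these is IID from $(g_{\theta^1}+g_{\theta^2})/2=g_{\theta^3}$. Let $z^\nu$ and $\widehat\theta^\nu$ be the input and output computed from $X^\nu$. Linearity gives the identity
$$z^1+z^2=z^3+z^4.\tag{14}$$

By (11) and the hypothesis on $\pi$,
$$\sum_{\nu=1}^4\sum_{\lambda\in\Lambda_\ell}|\widehat\theta^\nu_\lambda-\theta^\nu_\lambda|^u=o_P(kA^u).\tag{15}$$
So, with probability tending to one, at least $k$ coordinates of $\widehat\theta^3_\ell$ exceed $A/2$. This proves the first assertion, under $\theta^3$.

By (15), there is also a random triple on which all twelve errors are at most $\eta A$, where $\eta=o_P(1)$. Work on the event that $\eta\le1/2$ and all four outputs are free minimizers. On this triple, Lemma 5(b) gives $z^\nu_\lambda=\widehat\theta_\lambda^\nu+\tau^\nu_\ell\phi(\widehat\theta_\lambda^\nu)$.

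Put $\mu_\nu=\tau_\ell^\nu A^{\kappa-1}\ge0$ and $\mu=\sum_\nu\mu_\nu$. Dividing the three coordinates of (14) by $A$ gives
$$\begin{aligned}3^\kappa\mu_1-\mu_2-\mu_3-\mu_4&=O(\eta(1+\mu)),\\ -\mu_1+3^\kappa\mu_2-\mu_3-\mu_4&=O(\eta(1+\mu)),\\ \mu_1+\mu_2-\mu_3-\mu_4&=O(\eta(1+\mu)).\end{aligned}$$
Subtracting the first two equations from twice the third yields
$$(3-3^\kappa)(\mu_1+\mu_2)=O(\eta(1+\mu)).$$
Since $\kappa<1$, this and the third equation give $\mu=O(\eta(1+\mu))$, and hence $\mu=o_P(1)$. By Lemma 5(b), under $\theta^3$,
$$Z_\ell\le2^{-\ell t}\mu_3A^{1-\kappa}(L_02^{-\ell s})^\kappa=o_P\big(2^{-\ell b}\pi^{-(1-\kappa)/p}\big).\qquad∎$$

### B.3 Completing the proof

Lemma 8 applies with $\ell=J$ and $k=1$. Since $D(1-\kappa)/p=\delta/\beta$, it provides distributions under which
$$Z_J=o_P\big(2^{-Jb+J\delta/\beta}\big).\tag{16}$$
As $m>b$, one of the following cases holds.

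**Case 1: $m=\beta\bar m$.** By (8), $2^{-Jb+J\delta/\beta}\asymp2^{-Jb}K^{\bar m}\asymp S_J$. So $Y_J\le Z_J=o_P(S_J)$, contradicting Lemma 7.

**Case 2: $q_0<\infty$ and $m=\bar m-av/u$.** Here $v<u$ because $m>b$, and $\beta=(u-1)/u$. So (16) gives $Z_J^{u-1}2^{-Jb}=o_P(B^u)$. Apply Lemma 7 at levels $j_1$ and $J$, and Lemma 5(c) with $(j,\ell)=(j_1,J)$. With probability at least $0.8-o(1)$,
$$\rho^v\lesssim Y_{j_1}^{v-1}2^{-j_1b}\lesssim S_J^{v-u}\,o_P(B^u).$$
But $S_J^{v-u}B^u\asymp\rho^vK^{a(v-u)+u(m-b)}=\rho^v$, a contradiction.

**Case 3: $q_0<\infty$ and $m=\bar m(1-1/v)>\beta\bar m$.** Here $v>u$. Take $\ell=\lfloor J(1-\delta/b)\rfloor<J$, so that $2^{-\ell b}\asymp B$, and take $k=\lfloor N_\ell/3\rfloor$. Lemma 8 provides distributions under which $Z_\ell=o_P(B)$. Apply Lemma 7 at level $J$, and Lemma 5(c) with $j=J$. With probability at least $0.9-o(1)$,
$$S_J^{v-1}2^{-Jb}\lesssim Z_\ell^{v-1}2^{-\ell b}=o_P(B^v).$$
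The left side is $\asymp\rho^vK^{a(v-1)-b}=\rho^vK^{v(m-b)}\asymp B^v$, a contradiction.

Thus (11) is impossible, which proves both lower bounds. ∎

## Appendix C. Proof of the Upper Bound

### C.1 Reductions common to Theorems 2 and 4

Let $\theta$ be the true coefficient sequence, and use the input (7). For $j\le J$ put $\xi_j=z_j-\theta_j$.

Densities in $\mathcal P$ are uniformly bounded above and below. So each $\xi_\lambda$ is an average of $n$ IID centered variables that are $O(2^{jD})$ in absolute value and have variance $\asymp2^{jD}$. For the lower bound on the variance, note that $\int(\psi_\lambda-y)^2g_\theta\ge c_0$ for every real $y$.

By Rosenthal's inequality and (9), $\mathbb E|\xi_\lambda|^\nu\lesssim\epsilon_j^\nu+\epsilon_j^{2\nu-2}\lesssim\epsilon_j^\nu$ for each $\nu\ge2$. Jensen's inequality then gives
$$\mathbb E\|\xi_j\|_{\nu_1}^{\nu_2}\lesssim\epsilon_j^{\nu_2}\qquad\text{for all fixed }\nu_1,\nu_2\in[1,\infty).\tag{17}$$

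Let $\mathcal E$ be the event that
$$\|\xi_j\|_\infty\le C\epsilon_j\sqrt{\log n}\quad(j\le J),\qquad\qquad\|\xi_j\|_1\ge c\,\epsilon_j\quad(j_0\le j\le J).$$
For suitable constants, $\Pr(\mathcal E^c)\lesssim n^{-2}$. The first part follows from Bernstein's inequality and (9). For the second,
$$\mathbb E|\xi_\lambda|\ge(\mathbb E\xi_\lambda^2)^{3/2}(\mathbb E\xi_\lambda^4)^{-1/2}\gtrsim\epsilon_j.$$
By (2), changing one sample changes $\|\xi_j\|_1$ by $O(1/n)$. McDiarmid's inequality therefore bounds the failure probability at level $j$ by $\exp(-c'2^{jD})$.

We always have $d(\widehat P,P)\le2d(\widetilde P_n,P)\lesssim n$. So $\mathcal E^c$ contributes $O(1/n)=o(B)$ to the risk. By (3), the truncation bias satisfies
$$\sum_{j>J}2^{-jt}\|\theta_j\|_u\lesssim\sum_{j>J}2^{-j(b-\delta)}\lesssim B.\tag{18}$$

On $\mathcal E$, any free minimizer $\widehat\theta$ has $d(\widehat\theta,\theta)\le2d(\widetilde P_n,P)=o(1)$. By Lemma 5(a), it vanishes above level $J$, and for $j\le J$ it satisfies $\|\widehat\theta_j-\theta_j\|_\infty\le\|\theta_j\|_\infty+\|\xi_j\|_\infty$. Since $\|\theta_j\|_\infty\lesssim2^{-j(s-D/p)}$, (9) and (10) show that $g_{\widehat\theta}>0$ for large $n$, uniformly over $\mathcal P$.

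Hence, on $\mathcal E$, the solutions of (1) are exactly the free minimizers. By (18), it remains to bound
$$\mathbb E\Big[1_{\mathcal E}\Big(\sum_{j\le J}E_j^v\Big)^{1/v}\Big],\qquad E_j=2^{-jt}\|\widehat\theta_j-\theta_j\|_u.$$

### C.2 Proof of Theorem 2

Here $p_0=p$. Put $h=\widehat\theta-\theta$, so that $r_j=\xi_j-h_j$ for $j\le J$. Define
$$U_j=2^{-jt}\|\xi_j\|_u,\qquad W_j=2^{-jt}\|\xi_j\|_w\ge U_j,\qquad H_j=2^{-jt}\|h_j\|_p\le\min\{E_j,\,2L2^{-jb}\}.$$
If $p>1$, then $w<\infty$, and all moments of $W_j/S_j$ are bounded by (17). If $p=1$, then $W_j\lesssim S_j\sqrt{\log n}$ on $\mathcal E$, which multiplies the bounds below by a power of $\log n$. We write the proof for $p>1$.

**Step 1: one level.** For real $x$ and $y$,
$$|x-y|^u\ge|x|^u+2^{-u}|y|^u-(u+1)|x|^{u-1}|y|.$$
For $|y|\le2|x|$, this follows from convexity and $2^{-u}|y|^u\le|x|^{u-1}|y|$. For $|y|>2|x|$, it follows from $|x-y|\ge|y|/2$ and $|x|^u\le|x|^{u-1}|y|$.

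Averaging over $\Lambda_j$ and applying Hölder's inequality gives
$$E_j^u\lesssim(Y_j^u-U_j^u)_++W_j^{u-1}H_j.$$
For $j\le j_0$, use $H_j\le E_j$ and Young's inequality. For $j>j_0$, use $H_j\lesssim2^{-jb}$. We obtain
$$E_j\lesssim(Y_j^u-U_j^u)_+^{1/u}+\begin{cases}W_j,&j\le j_0,\\ W_j^{1-1/u}2^{-jb/u},&j_0<j\le J.\end{cases}\tag{19}$$
By (8), the sum over $j$ of the last term has expectation
$$\lesssim\rho\sum_{i=0}^{J-j_0}2^{i(\bar m/p_d-b)}\lesssim\rho K^{(\bar m/p_d-b)_+}\lesssim B,\tag{20}$$
with an extra factor $\log n$ if $\bar m/p_d=b$.

If $q=\infty$, then $\Theta$ is a product over levels. So $Y_j\le U_j$ for every $j\le J$, and the proof is complete.

**Step 2: interaction between levels.** Let $q<\infty$, and define
$$\Delta_j=(Y_j^v-U_j^v)_+,\qquad\Gamma=\sum_{j\le J}(U_j^v-Y_j^v)_+.$$
The truncation of $\theta$ at level $J$ lies in $\Theta$. Comparing it with $\widehat\theta$ gives $\sum_{j\le J}Y_j^v\le\sum_{j\le J}U_j^v$, that is, $\sum_{j\le J}\Delta_j\le\Gamma$.

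For $j\le j_0$, the $j$th term of $\Gamma$ is at most $W_j^v$. For $j>j_0$, convexity of $\|\cdot\|_u^v$ and Hölder's inequality give, on $\mathcal E$,
$$U_j^v-Y_j^v\le vU_j^{v-u}W_j^{u-1}H_j.$$
For these $j$ we have $cS_j\le U_j\le W_j$ on $\mathcal E$. By Minkowski's inequality, all moments of $1_{\mathcal E}\Gamma/G$ are therefore bounded, where
$$G=\sum_{j=j_0}^JS_j^{v-1}2^{-jb}\lesssim\rho^vK^{((v-1)a-b)_+}.\tag{21}$$
The last bound has an extra factor $\log n$ if $(v-1)a=b$, that is, if $\bar m/q_d=b$.

Next,
$$(Y_j^u-U_j^u)_+=(U_j^v+\Delta_j)^{u/v}-U_j^u\lesssim\Delta_j^{u/v}+1_{\{v<u\}}U_j^{u-v}\Delta_j.$$
So the $\ell^v$ norm over $j\le J$ of the first term in (19) is at most a constant times
$$\Gamma^{1/v}+1_{\{v<u\}}\Gamma^{1/u}\sum_{j\le J}W_j^{1-v/u}.$$
Since $S_j$ grows geometrically, Cauchy–Schwarz bounds its expectation on $\mathcal E$ by a constant times $G^{1/v}+1_{\{v<u\}}G^{1/u}S_J^{1-v/u}$. By (8) and (21),
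$$G^{1/v}\lesssim\rho K^{(\bar m/q_d-b)_+},\qquad G^{1/u}S_J^{1-v/u}\lesssim\rho K^{\max\{\bar m/p_d,\ \bar m-av/u\}-b}.$$
By (5), both are $\lesssim\rho K^{m-b}\asymp B$. Together with (18)–(20), this proves Theorem 2. ∎

## Appendix D. Proof of Theorem 4

The lower bound was proved in Appendix B. For the upper bound we use the reductions of Appendix C.1 and work on $\mathcal E$. Now $\kappa>0$, $w=p_0/\kappa<\infty$, and $\Theta$ is a product over levels.

At each level $j\le J$ we have $\|r_j\|_u\le\|\xi_j\|_u$, so $E_j\le2^{1-jt}\|\xi_j\|_u$. For any constant $C_1$, the levels $j\le j_0+C_1$ therefore contribute $O(\rho)$ to the risk.

Fix $j_0+C_1<j\le J$, with $C_1$ large, and let $R=L2^{-js}$. By (8),
$$\|r_j\|_1\ge\|\xi_j\|_1-3R\gtrsim\epsilon_j.$$
In particular $r_j\neq0$, so the constraint is active and $\|\widehat\theta_j\|_{p_0}=2R$. Writing $\tau=\tau_j$, Lemma 5(b) gives
$$\tau\gtrsim\epsilon_jR^{-\kappa}.\tag{22}$$

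Put $e_\lambda=(|\xi_\lambda|/\tau)^{1/\kappa}$. Again by Lemma 5(b),
$$|\widehat\theta_\lambda|+\tau|\widehat\theta_\lambda|^\kappa=|z_\lambda|\le|\theta_\lambda|+\tau e_\lambda^\kappa,$$
so $|\widehat\theta_\lambda|\le\max\{|\theta_\lambda|,e_\lambda\}$. Taking $p_0$-norms gives $2R\le R+\|e\|_{p_0}$, that is,
$$\tau\le\|\xi_j\|_wR^{-\kappa}.\tag{23}$$

If $|\theta_\lambda|\le e_\lambda$, then $|\widehat\theta_\lambda-\theta_\lambda|\le2e_\lambda$. Otherwise $|\widehat\theta_\lambda|\le|\theta_\lambda|$. The error is then at most $2|\theta_\lambda|$, and also at most $|\xi_\lambda|+|r_\lambda|\le2\tau|\theta_\lambda|^\kappa$. For $x\ge0$,
$$\min\{x,\tau x^\kappa\}\le x^{1-\beta}(\tau x^\kappa)^\beta=\tau^\beta x^{p/u}.$$
So in all cases $|\widehat\theta_\lambda-\theta_\lambda|\le2e_\lambda+2\tau^\beta|\theta_\lambda|^{p/u}$.

Take $u$-norms, and use (22), (23), $\|\theta_j\|_p\le R$ and $p/u-\kappa\beta=1-\beta$. This gives
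$$\|\widehat\theta_j-\theta_j\|_u\lesssim R\big(\|\xi_j\|_{u/\kappa}/\epsilon_j\big)^{1/\kappa}+\|\xi_j\|_w^\beta R^{1-\beta}.$$
By (17) and (8),
$$\mathbb E[1_{\mathcal E}E_j]\lesssim2^{-jt}\big(R+\epsilon_j^\beta R^{1-\beta}\big)\lesssim\rho\,2^{(j-j_0)(\beta\bar m-b)}.$$
Summing over $j\le J$ gives $O(\rho K^{(\beta\bar m-b)_+})=O(B)$, with an extra factor $\log n$ if $\beta\bar m=b$. ∎
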